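# Pure dynamic programming for robust combinatorial optimization with cost uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a dynamic programming recursion must be to solve exactly the budgeted robust counterpart of a combinatorial problem. We consider *pure* recursions, which use minima, maxima and additions, do not branch on the data, and are correct for all non-negative integer data. For the shortest path problem in acyclic graphs with $n$ arcs and any fixed budget $\Gamma>0$, the worst-case size is $n^{\lceil\Gamma\rceil+1}$, up to polylogarithmic factors. For a variable budget that grows like the square root of the solution cardinality, it lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$. For a budget of order $\sqrt n$, even choosing one item from each of several groups can require size $2^{\Omega(n^{1/6})}$. In particular, the polynomial recursions proposed by Poss are not exact, and no pure recursion of polynomial size can replace them. In contrast, $O(n^2)$ operations suffice for every classical budget $\Gamma$ once subtraction is allowed.

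*Keywords:* Robust Optimization; Budgeted Uncertainty; Dynamic Programming; Tropical Circuits; Lower Bounds.

## 1. Introduction

Consider a set $X\subseteq\{0,1\}^n$ of feasible solutions and the deterministic problem $CO\equiv\min_{x\in X}c^Tx$. Under budgeted uncertainty (Bertsimas and Sim, 2003, 2004), each cost has a nominal value $\bar c_i$ and a maximal deviation $\hat c_i\ge0$, and the problem becomes

$$CO^\Gamma\quad\equiv\quad\min_{x\in X}\ \max\Big\{\sum_i(\bar c_i+\delta_i\hat c_i)x_i:\ \delta\in[0,1]^n,\ \sum_i\delta_i\le\Gamma\Big\}.\tag{1}$$

Problem $CO^\gamma$ (Poss, 2013a,b) replaces $\Gamma$ by $\gamma(\|x\|)$, where $\gamma$ is non-decreasing and $\|x\|$ is the cardinality of $x$. The main example is $\alpha(k)=(-2\ln(\epsilon)k)^{1/2}$, which yields an upper bound on the Value-at-Risk at level $\epsilon$. We write $z(\cdot)$ for optimal values.

Theorem 3 of Bertsimas and Sim (2003) states that

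$$z(CO^\Gamma)=\min_{\theta\in\{0,\hat c_1,\dots,\hat c_n\}}\Big\{\Gamma\theta+\min_{x\in X}\sum_i\big(\bar c_i+\max(\hat c_i-\theta,0)\big)x_i\Big\}.\tag{2}$$

Hence, if a dynamic program solves $CO$ in $O(\tau)$ operations, then $CO^\Gamma$ is solved in $O(n\tau)$ operations, some of which are subtractions.

It is tempting to build the uncertainty into the recursion instead. Klopfenstein and Nace (2008) and Monaci et al. (2013) do so for the knapsack problem with uncertain weights, where the items can first be sorted by deviation. Poss (2013b, Theorems 6 and 7) proposes recursions for general dynamic programs, whose order of decisions is imposed by the state space. They add the remaining budget to the state and use only $\min$, $\max$ and $+$. Example 1 below shows that this device can underestimate the optimum. This raises the question studied here:

*Can a recursion with these three operations solve the robust problem exactly, and how much must it add to the state?*

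Recursions of this kind are known as pure dynamic programs, or tropical circuits (Jukna, 2023). Many lower bounds are known when only one of $\min$ and $\max$ is allowed (Jerrum and Snir, 1982; Kluk and Nederlof, 2025; Hertrich and Stargalla, 2026). They do not carry over when both are present. For instance, minimum spanning trees need exponential $(\min,+)$ circuits (Jukna and Seiwert, 2019), but have polynomial circuits once we add either subtraction (Fomin et al., 2016) or $\max$ (Jukna and Seiwert, 2020).

The superpolynomial lower bounds that we know for $(\min,\max,+)$ circuits come from the monotone complexity of a Boolean restriction of the problem. Small inputs cannot give such a bound here. If all deviations lie in $\{0,\dots,U\}$, we may let $\theta$ range over these constants in (2), which gives a pure recursion of size $O((U+1)\tau)$.

### 1.1. Contributions and structure of the paper

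We show in Section 2 that an exact pure recursion exists. It stores the *identities* of $\lceil\Gamma\rceil$ deviating items, rather than their number. Our main result is that, for fixed $\Gamma$, this is optimal up to polylogarithmic factors. Section 3 derives properties shared by all exact recursions, and Section 4 turns them into the lower bounds of Table 1. Section 5 shows that superpolynomial size is needed even for a chain of parallel arcs.

Table 1: Worst-case size of exact pure recursions for shortest paths in acyclic graphs with at most $n$ arcs.

| Budget | Lower bound | Upper bound |
|---|---|---|
| fixed $\Gamma>0$ | $\Omega\big((n/\log n)^{\lceil\Gamma\rceil+1}\big)$ | $O(n^{\lceil\Gamma\rceil+1})$ |
| $1\le\Gamma\le n^{c}$, fixed $c<1/2$ | $n^{\Omega(\Gamma)}$ | $n^{O(\Gamma)}$ |
| $\gamma(k)=\Theta(\sqrt k)$ | $2^{\Omega(\sqrt n)}$ | $2^{O(\sqrt n\log n)}$ |

To our knowledge, these are the first such bounds for budgeted uncertainty. They need no complexity assumption. They concern exact computation on unbounded data, and they do not apply to algorithms that branch on the data.

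The bounds also bear on a question of Jukna et al. (2020), who ask whether negated inputs can substantially shorten $(\min,\max,+)$ circuits. Formula (2) needs no subtraction beyond the inputs $-\hat c_i$. For the robust optimum, negated inputs therefore reduce the size from $2^{\Omega(\sqrt n)}$ to $O(n^2)$. This function is not a tropical polynomial, and we claim nothing about that narrower class.

## 2. Dynamic programming

### 2.1. Pure recursions

A *pure recursion* is a finite sequence of gates. An input gate is a real constant, a variable $\bar c_i$, or a multiple $\mu\hat c_i$ with a constant $\mu\ge0$. Every other gate is the minimum, maximum or sum of two earlier gates, and the *size* is the number of these operations. The recursion *solves* a problem if its output gate equals the optimal value for all non-negative integer vectors $\bar c,\hat c$. It may depend arbitrarily on $X$ and on the budget.

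Following Poss (2013b), suppose that $CO$ is solved by computing $F(N)$ from

$$F(s)=\min_{i\in q(s)}\{F(p(s,i))+c_i\}\quad(s\notin\mathcal O),\qquad F(s)=0\quad(s\in\mathcal O).\tag{3}$$

Here $\mathcal O$ is the set of initial states, $N$ is the final state, and $p(s,i)$ is the state preceding $s$ when item $i\in q(s)$ is chosen. A dummy item $0$, with $\bar c_0=\hat c_0=0$, stands for choosing nothing. The $\tau$ transitions form an acyclic graph in which every state is reachable from $\mathcal O$. The paths from $\mathcal O$ to $N$ describe the elements of $X$ and repeat no item other than the dummy. For shortest paths in an acyclic graph, $\tau\le n$.

For integer $\Gamma$, equation (26) of Poss (2013b) returns $F(N,\Gamma)$, where $F(\cdot,0)$ is the nominal value, $F$ vanishes on initial states, and for $j\ge1$

$$F(s,j)=\min_{i\in q(s)}\max\{F(p(s,i),j)+\bar c_i,\ F(p(s,i),j-1)+\bar c_i+\hat c_i\}.\tag{4}$$

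**Example 1.** Let $\Gamma=1$. Two transitions lead from the initial state to a state $s$, with $(\bar c,\hat c)$ equal to $(1,0)$ and $(0,2)$. One transition leads from $s$ to $N$, with $(\bar c,\hat c)=(0,1)$. Both solutions have worst-case cost $2$. However, $F(s,0)=0$ and $F(s,1)=1$, so $F(N,1)=1$.

The reason is that (4) lets each choice depend on the deviations of the items already chosen. It describes an adaptive game, like the recursion of Mannor et al. (2012).

### 2.2. Problems $CO^\Gamma$ and $CO^\gamma$

Throughout the paper, $\Gamma>0$ and $r=\lceil\Gamma\rceil$. The next recursion keeps track of the $r$ largest deviations, an idea that also underlies the label setting algorithm of Raith et al. (2018).

**Theorem 1.** *If $CO$ is solved by* (3)*, then $CO^\Gamma$ is solved by a pure recursion of size $O\big(r^2\binom{n+r}{r}\tau\big)$. Problem $CO^\gamma$ is solved by one of size $O\big(nr^2\binom{n+r}{r}\tau\big)$, where $r=\lceil\gamma(n)\rceil\geq1$.*

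*Proof.* For a multiset $A$ of items, let $\mathrm{top}_\Gamma(A)$ be the sum of its $\lfloor\Gamma\rfloor$ largest deviations plus $\Gamma-\lfloor\Gamma\rfloor$ times the next one. For multisets $A$ of exactly $r$ items from $\{0,\dots,n\}$, define

$$F(s,A)=\begin{cases}\displaystyle\min_{i\in q(s)}\Big\{\bar c_i+\max_{j\in A+i}F\big(p(s,i),A+i-j\big)\Big\},&s\notin\mathcal O,\\[1mm] \mathrm{top}_\Gamma(A),&s\in\mathcal O.\end{cases}\tag{5}$$

We claim that $F(s,A)=\min_Q\{\bar c(Q)+\mathrm{top}_\Gamma(A+Q)\}$, where $Q$ ranges over the paths from $\mathcal O$ to $s$. For every $j$ we have $\mathrm{top}_\Gamma(A+i-j+Q)\le\mathrm{top}_\Gamma(A+i+Q)$. If $j$ has the smallest deviation in $A+i$, equality holds for all $Q$ simultaneously. The claim follows by induction, so $z(CO^\Gamma)=F(N,\{0,\dots,0\})$.

There are $\binom{n+r}{r}$ multisets. Each value $\mathrm{top}_\Gamma(A)$ takes $O(r^2)$ maxima and additions: scan $A$ while recording the number of full deviations taken and whether the fractional one has been taken. For $CO^\gamma$, add to the state the number $k$ of non-dummy items chosen so far, and use $\mathrm{top}_{\gamma(k)}(A)$ at the initial states. □

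## 3. Main properties

In this section $G=(V,E)$ is a *layered graph*. Its nodes are partitioned into $V_0=\{o\},V_1,\dots,V_L=\{t\}$, with $L\ge r$, and layer $\ell$ consists of the arcs from $V_{\ell-1}$ to $V_\ell$. There are no other arcs, and parallel arcs are allowed. The set $X$ consists of the $o$–$t$ paths, which we simply call paths.

For an arbitrary real input $u=(\bar c,\hat c)$, let

$$f(u)=\min_P\ \max_{\delta\in\Delta(P)}\{\bar c(P)+\delta^T\hat c\},$$

where $\Delta(P)$ contains the vectors of $[0,1]^E$ that are supported on $P$ and sum to exactly $\Gamma$. For $u\ge0$ we have $f(u)=z(CO^\Gamma)$.

Given $\pi\in\mathbb R^V$ and $\theta\in\mathbb R$, the *shift* $\sigma(\pi,\theta)$ is the input that gives each arc $(v,v')$ nominal cost $\pi_{v'}-\pi_v$ and deviation $\theta$. Clearly,

$$f(u+\sigma(\pi,\theta))=f(u)+\pi_t-\pi_o+\Gamma\theta.\tag{6}$$

### 3.1. Normal form

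We first show that every gate can be made to obey an identity like (6). The argument is a variant of the envelope construction of Jerrum and Snir (1982).

Consider a recursion whose constants are all zero. We attach to each gate a finite set of linear *forms*. An input gate is its own form. A minimum or maximum has the forms of both arguments. The forms of a sum are the sums of one form from each argument. Since addition distributes over $\min$ and $\max$, every gate is a min-max expression in its forms.

A form $\varphi$ has a non-negative integer coefficient vector $\bar\varphi$ on $\bar c$ and a non-negative coefficient vector $\hat\varphi$ on $\hat c$. Its *signature* is $(b,d)$, where $b(v)$ is the inflow minus the outflow of $\bar\varphi$ at node $v$, and $d=\sum_e\hat\varphi_e$. Thus $\varphi(\sigma(\pi,\theta))=b^T\pi+d\theta$.

**Lemma 1.** *Consider a recursion with zero constants and an input $u^0$. Replace every minimum or maximum whose arguments differ at $u^0$ by the argument it selects there. Let $g'$ be the gate that corresponds to $g$ afterwards. Then every form of $g'$ takes the value $g(u^0)$ at $u^0$. Moreover, for each $u$ and all sufficiently large $\rho$,*

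$$g'(u)=g(\rho u^0+u)-\rho g(u^0).$$

*Proof.* Both statements hold for input gates. They pass to sums, and to minima and maxima whose arguments agree at $u^0$. If the arguments differ at $u^0$, then for large $\rho$ the terms in $\rho$ decide the comparison, in favor of the argument that was kept. □

**Lemma 2.** *Suppose that a pure recursion of size $S$ solves $CO^\Gamma$ on $G$. Then some pure recursion with zero constants and size at most $S$ computes $f$ on all real inputs, and all forms of each of its gates $g$ have a common signature $(b_g,d_g)$.*

*Proof.* Setting the constants to zero changes the output by an amount that is bounded independently of the input. The new output and $f$ are continuous and positively homogeneous. By scaling, they agree on non-negative rational inputs, hence on all non-negative inputs.

The pairs $(\pi,\theta)$ for which $u^0=\sigma(\pi,\theta)$ is strictly positive form a non-empty open set. Choose one outside finitely many hyperplanes, so that forms with different signatures differ at $u^0$. Apply Lemma 1. The forms of each gate now share a signature. For large $\rho$ we have $\rho u^0+u\ge0$, so the output is $f(\rho u^0+u)-\rho f(u^0)$. By (6), this equals $f(u)$. □

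From now on the recursion is in this normal form. We call $d_g$ the *degree* of $g$. For any form of $g$, the sum of $\bar\varphi$ over layer $\ell$ equals $a_g(\ell):=b_g(V_\ell\cup\dots\cup V_L)$. Let

$$I_g=\{\ell:a_g(\ell)>0\}.$$

Since $g$ is a min-max expression in its forms, it has the following properties.

- **(G1)** The gate $g$ is non-decreasing in every coordinate.
- **(G2)** Adding $\rho$ to all nominal costs of layer $\ell$ adds $a_g(\ell)\rho$ to $g$. Adding $\theta$ to all deviations adds $d_g\theta$.
- **(G3)** Neither $g$ nor its forms depend on nominal costs in layers outside $I_g$.

A minimum or maximum has the same set $I_g$ as its arguments. For a sum, $I_g$ is the union of the two sets.

### 3.2. Test inputs

We test the recursion on inputs with a planted optimal path, next to arcs that are cheap but highly uncertain. Fix the following data:

- a set $T$ of $r$ layers;
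- sets $Z_1,\dots,Z_J$ of $B\ge\Gamma$ layers each, which may overlap each other and $T$;
- a number $0<\lambda<\Gamma/B$.

Then $\eta=\min_{1\le i\le B}\{\min(i,\Gamma)-\lambda i\}$ is positive. Choose $1\le H_1\le\dots\le H_J$ such that

$$\eta H_j\ge\Gamma+1+\lambda B\sum_{j'<j}H_{j'}\qquad(j=1,\dots,J).\tag{7}$$

A *configuration* $\omega=(P,W_1,\dots,W_J)$ consists of pairwise disjoint arc sets, where $P$ is a path and $W_j$ lies in the layers $Z_j$. It defines two inputs $u_0^-(\omega)\le u_0^+(\omega)$, given in Table 2. There $\chi_e=1$ if the layer of $e$ belongs to $T$, and $\chi_e=0$ otherwise.

Table 2: The two inputs of a configuration.

| Arc $e$ | $\bar c_e$ in $u_0^-$ | $\bar c_e$ in $u_0^+$ | $\hat c_e$ in both |
|---|---|---|---|
| in $P$ | $0$ | $0$ | $\chi_e$ |
| in $W_j$ | $-\lambda H_j$ | $H_J+1$ | $H_j$ |
| other | $1$ | $H_J+1$ | $\chi_e$ |

At both inputs, $P$ has worst-case cost $\Gamma$, and its worst-case vectors $\delta$ are supported on the layers $T$.

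Every other path $Q$ costs at least $\Gamma+1$. It suffices to check this at $u_0^-$, and it is clear if $Q$ avoids all sets $W_j$. Otherwise, let $j$ be the largest index with $i=|Q\cap W_j|\ge1$. The cost of $Q$ is then at least $(\min(i,\Gamma)-\lambda i)H_j-\lambda B\sum_{j'<j}H_{j'}$, and (7) applies.

Next we break ties. Let $\mathcal L$ be the finite set consisting of all forms of all gates and all forms $(\mathbf 1_Q,\delta)$, with $Q$ a path and $\delta$ a vertex of $\Delta(Q)$. Choose $\zeta>0$ so that $2\zeta$ is smaller than every positive number of either of the following types:

- $\varphi(u_0)-\psi(u_0)$, where $\varphi,\psi\in\mathcal L$ and $u_0$ is one of the inputs $u_0^\pm(\omega)$;
- $\lambda i-d_g$, where $1\le i\le L$ and $g$ is a gate.

Choose one vector $\xi$, common to all configurations, such that:

- **(P1)** $|\varphi(\xi)|<\zeta$ for all $\varphi\in\mathcal L$;
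- **(P2)** for every $\omega$, distinct members of $\mathcal L$ take distinct values at $u_0^+(\omega)+\xi$.

This is possible because (P2) excludes only finitely many hyperplanes. Set $u^\pm(\omega)=u_0^\pm(\omega)+\xi$.

By (P1), the path $P$ remains optimal at both inputs, and its worst case remains supported on the layers $T$. The two inputs agree on the arcs of $P$. Hence there is a vertex $\delta$ of $\Delta(P)$, supported on the layers $T$, such that

$$f(u^-(\omega))=f(u^+(\omega))=(\mathbf 1_P,\delta)^Tu^+(\omega).\tag{8}$$

We now play the two inputs against each other, in the manner of Karchmer and Wigderson (1990). At each minimum, keep one argument that attains it at $u^+(\omega)$. At each maximum, keep one argument that attains it at $u^-(\omega)$. At each sum, keep both arguments.

These choices select one form $\varphi_g^\omega$ of every gate $g$. We say that $\omega$ *activates* $g$ if $g$ is reached from the output through kept arguments.

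**Lemma 3.** *Suppose that $\omega$ activates $g$. Then:*

1. *$\bar\varphi_g^\omega$ is the incidence vector of the arcs of $P$ in the layers $I_g$;*
2. *$\hat\varphi_g^\omega$ has entries in $[0,1]$ and is supported on the arcs of $P$ in the layers $T$;*
3. *$g(u^-(\omega))=g(u^+(\omega))=\varphi_g^\omega(u^+(\omega))$, and this value differs from $d_g$ by less than $\zeta$.*

*Proof.* We first show, from the output downwards, that activated gates satisfy $g(u^-)=g(u^+)$. For the output this is (8). For a sum, the equality passes to both arguments by (G1). If $g_1$ is kept at a minimum $g$, then

$$g(u^-)\le g_1(u^-)\le g_1(u^+)=g(u^+).$$

If $g_1$ is kept at a maximum $g$, then

$$g(u^-)=g_1(u^-)\le g_1(u^+)\le g(u^+).$$

In both cases all four values coincide.

It follows, from the inputs upwards, that $g(u^+)=\varphi^\omega_g(u^+)$ for activated gates. By (8) and (P2), the form selected at the output is $(\mathbf 1_P,\delta)$. Forms are non-negative, so $\varphi_g^\omega\le(\mathbf 1_P,\delta)$ coefficientwise for every activated $g$. Since $\bar\varphi_g^\omega$ is integral, this proves statements 1 and 2. Finally, $\varphi_g^\omega(u_0^+)=d_g$ by Table 2, and (P1) completes statement 3. □

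The lower bounds rest on the next two lemmas. The first says that a gate of small degree cannot serve two paths that differ on many of its layers within one set $Z_j$.

**Lemma 4.** *Let $D\subseteq Z_j\cap I_g$. Suppose that the configuration $\omega'$ arises from $\omega$ by exchanging, in each layer of $D$, the arc of the path with an arc of $W_j$. If both configurations activate $g$, then $\lambda|D|\le d_g$.*

*Proof.* Let $u$ be obtained from $u^+(\omega')$ by subtracting $\lambda H_j$ from all nominal costs in the layers $D$ and adding $H_j$ to all deviations. We check that $u^-(\omega)\le u$, ignoring the common term $\xi$.

Outside $D$ the configurations agree, so the inequality is clear there. In a layer of $D$, the path arc of $\omega'$ has nominal cost $-\lambda H_j$ on both sides. Every other arc has nominal cost at most $1$ on the left and $H_J+1-\lambda H_j\ge1$ on the right. The deviations of $\omega$ and $\omega'$ differ by at most $H_j$.

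Lemma 3 gives $a_g=1$ on $D$. By (G1), (G2) and Lemma 3,

$$d_g-\zeta<g(u^-(\omega))\le g(u)<d_g+\zeta+(d_g-\lambda|D|)H_j.$$

Since $H_j\ge1$, the choice of $\zeta$ rules out $\lambda|D|-d_g>0$. □

The second lemma says that the deviations counted by a gate cannot react to changes of the path outside $I_g$.

**Lemma 5.** *Suppose that $\omega$ and $\omega'$ have the same sets $W_1,\dots,W_J$ and that their paths agree in the layers $I_g$. If both activate $g$, then $\varphi_g^\omega=\varphi_g^{\omega'}$.*

*Proof.* The inputs $u=u^+(\omega)$ and $u'=u^+(\omega')$ differ only in nominal costs outside $I_g$. By (G3) and Lemma 3,

$$\varphi_g^{\omega'}(u)=\varphi_g^{\omega'}(u')=g(u')=g(u)=\varphi_g^\omega(u).$$

The result follows from (P2). □

## 4. The shortest path problem

### 4.1. Problem $CO^\Gamma$

Let $S(n,\Gamma)$ be the smallest size that suffices for a pure recursion to solve the robust shortest path problem on each acyclic graph with at most $n$ arcs.

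**Theorem 2.** *For every fixed $\Gamma>0$,*

$$S(n,\Gamma)=\Omega\big((n/\log n)^{\lceil\Gamma\rceil+1}\big)\qquad\text{and}\qquad S(n,\Gamma)=O\big(n^{\lceil\Gamma\rceil+1}\big).$$

*Moreover, $S(n,\Gamma)\ge\big(n/(4\Gamma^2)\big)^{\Gamma/4}$ whenever $1\le\Gamma\le2^{-16}\sqrt n$.*

Both lower bounds follow from one construction.

**Proposition 1.** *Let $1\le\kappa\le r$, $\nu\ge2$ and $m\ge1$ be integers such that*

$$\kappa-1<\Gamma(1-1/\nu)\qquad\text{and}\qquad5\nu(m+1)\le2^{m/2}.\tag{9}$$

*There is a layered graph with at most $18\nu(m+1)r^2$ layers, each of $2^{m+1}$ arcs, on which every pure recursion solving $CO^\Gamma$ has size at least $2^{m(\kappa+1)}$.*

*Proof.* Let $s=2r+2$, $B_0=(m+1)(s+2)$ and $B=\nu B_0$. By (9), we can choose $\lambda$ with

$$\frac{\kappa-1}{B-B_0}<\lambda<\frac\Gamma B.\tag{10}$$

*The graph.* A *block* is an interval of $B$ layers, and a *core* is an interval of $2m+1$ layers. A *zone* consists, in this order, of a block, $m$ spare layers, a core, $m$ spare layers and a block. We place $r$ zones in a row, with $m$ spare layers between consecutive zones. The number of layers satisfies

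$$L\le r(2B+5m+1)\le3rB\le18\nu(m+1)r^2.$$

Each layer is a copy of the de Bruijn graph. Its arcs are the binary words of length $m+1$, and a word leads from its prefix of length $m$ to its suffix of length $m$. The tails of the first layer are merged into $o$, and the heads of the last layer into $t$.

Paths then correspond bijectively to words $y\in\{0,1\}^{L+m}$. The path $y$ uses arc $y_\ell\cdots y_{\ell+m}$ in layer $\ell$ and, for $0<\ell<L$, node $y_{\ell+1}\cdots y_{\ell+m}$ of $V_\ell$. In particular, intervals of layers separated by at least $m$ layers involve disjoint sets of bits.

Let $Z_1,\dots,Z_{2r}$ be the blocks, and let $T$ contain the middle layer of each core. We identify a path $P$ with the configuration in which $W_j$ consists of all arcs of block $Z_j$ that are not on $P$.

*Critical gates.* Call a sum $h=g_1+g_2$ *critical* if $I_h$ contains a block while neither $I_{g_1}$ nor $I_{g_2}$ contains one. Every path activates a critical gate. Indeed, start at the output, whose set contains all layers, and move to a kept argument whose set contains a block for as long as possible. Input gates have $|I_g|\le1$, and the descent cannot stop at a minimum or maximum.

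It therefore suffices to prove that a uniformly random path activates a given critical gate $h$ with probability at most $2^{-m(\kappa+1)}$. Assume that some path activates $h$, and fix a block $Z_j\subseteq I_h$.

*Case 1: $d_h\le\kappa-1$.* Write $Z_j=[\ell_0,\ell_0+B-1]$. Condition on all bits outside the positions $[\ell_0+m,\ell_0+B-1]$. The free bits affect only arcs of $Z_j$. In $B-2m$ of its layers, which we call inner, the arc consists entirely of free bits.

If some outcome activates $h$, fix one and call it $P'$. By Lemma 4 and (10), every outcome that activates $h$ differs from $P'$ in fewer than $B-B_0$ layers. It thus agrees with $P'$ in more than $B_0-2m>(m+1)s$ inner layers. Some $s$ of these layers are congruent modulo $m+1$, so they involve disjoint bits.

Since $s\ge4$, condition (9) gives $eB/s\le5\nu(m+1)\le2^{m/2}$. The probability of activation is therefore at most

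$$\binom Bs2^{-(m+1)s}\le2^{-ms/2}=2^{-m(r+1)}\le2^{-m(\kappa+1)}.$$

*Case 2: $d_h>\kappa-1$.* By Lemma 3, the sets $I_{g_1}$ and $I_{g_2}$ are disjoint. Give their layers colors 1 and 2, and give the remaining layers color 0. No block is entirely of color 1 or entirely of color 2.

Call $\ell$ a *breakpoint* if layers $\ell$ and $\ell+1$ have different colors. Then, for some $g\in\{g_1,g_2\}$, exactly one of these two layers belongs to $I_g$. A path that activates $h$ also activates $g$. By Lemma 3, its node in $V_\ell$ is the unique node of $V_\ell$ at which $b_g\ne0$. Thus each breakpoint prescribes $m$ bits of every path that activates $h$.

Call a zone *hidden* if its whole core has color 0, and let $r_0$ be the number of hidden zones. We select breakpoints as follows.

- The block $Z_j$ contains both colors 1 and 2. Select a breakpoint inside it.
- If the zone of $Z_j$ is not hidden, consider the interval formed by its core, its other block and the spare layers between them. This interval is not monochromatic. Select a breakpoint inside it.
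- No other non-hidden zone is monochromatic. Select a breakpoint inside each of them.

We obtain $r-r_0+1$ breakpoints. Their intervals are separated by at least $m$ layers from each other and from the hidden cores. They therefore prescribe $m(r-r_0+1)$ distinct bits, none of which occurs in a hidden core.

Now condition on all bits except those forming the middle arcs of the $r_0$ hidden cores. The free bits affect only arcs of hidden cores, which lie outside $I_h$ and outside the blocks. By Lemma 5, all outcomes that activate $h$ select the same form $\varphi$ of $h$.

The entries of $\hat\varphi$ are at most $1$ and sum to more than $\kappa-1$, so its support has at least $\kappa$ arcs. By Lemma 3, these arcs lie in the layers $T$ and belong to every outcome that activates $h$. Hence at least $\kappa-(r-r_0)$ of the free middle arcs are prescribed. Altogether, the probability of activation is at most

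$$2^{-m(r-r_0+1)}\cdot2^{-m\max(0,\ \kappa-r+r_0)}\le2^{-m(\kappa+1)}.\qquad\square$$

*Proof of Theorem 2.* The upper bound is Theorem 1 with $\tau\le n$.

For fixed $\Gamma$, take $\kappa=r$ and a constant $\nu\ge2$ with $\Gamma(1-1/\nu)>r-1$. For large $m$, Proposition 1 applies and its graph has $O(m2^m)$ arcs. We can therefore choose $2^m=\Omega(n/\log n)$ while using at most $n$ arcs.

For the last statement, take $\nu=2$, $\kappa=\lceil\Gamma/2\rceil$ and $m=\lfloor\log_2(\sqrt n/\Gamma)\rfloor\ge16$. Then (9) holds. Since $r\le2\Gamma$, the graph has at most $288(m+1)2^m\Gamma^2\le4^m\Gamma^2\le n$ arcs. The size is at least $2^{m\Gamma/2}\ge(\sqrt n/(2\Gamma))^{\Gamma/2}$. □

### 4.2. Problem $CO^\gamma$

The next result covers the function $\alpha$ for every fixed $\epsilon\in(0,1)$.

**Theorem 3.** *Let $\gamma(k)=\Theta(\sqrt k)$. For all large $n$, there is an acyclic graph with at most $n$ arcs on which every pure recursion solving $CO^\gamma$ has size $2^{\Omega(\sqrt n)}$. Size $2^{O(\sqrt n\log n)}$ suffices on all such graphs.*

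*Proof.* The upper bound is Theorem 1. For the lower bound, let $k=\lfloor2^{-17}n\rfloor$. Fix a constant $c>0$ so small that, for large $k$,

$$c\sqrt k\le\gamma(k)\le k/2\qquad\text{and}\qquad612(c\sqrt k+2)^2\le k/2.$$

Let $i=\lfloor\gamma(k)-c\sqrt k\rfloor$ and $\Gamma=\gamma(k)-i$, so that $c\sqrt k\le\Gamma<c\sqrt k+1$. Let $G$ be the graph of Proposition 1 for $\nu=2$, $m=16$ and $\kappa=\lceil\Gamma/2\rceil$. It has $L\le612r^2\le k/2$ layers.

Append $k-L$ arcs in series, and mark $i$ of them. The extended graph has at most $n$ arcs. All its paths have $k$ arcs, so they all have budget $\Gamma+i$.

Take a recursion solving $CO^\gamma$ on this graph, and set its constants to zero as in Lemma 2. Apply Lemma 1 with the input $u^0$ that equals $1$ on the deviations of the marked arcs and $0$ elsewhere. Then set the data of the appended arcs to zero.

For non-negative data $u$ on $G$ and large $\rho$, the marked arcs absorb exactly $i$ units of budget at $\rho u^0+u$. The resulting recursion therefore solves $CO^\Gamma$ on $G$. Its size is at least $2^{8\Gamma}=2^{\Omega(\sqrt n)}$. □

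## 5. The representatives selection problem

The proof of Proposition 1 uses the width of the graph, since each breakpoint prescribes one node among many. One might hope for small recursions when (3) has a single state per stage. This is the *representatives selection problem*: the $n$ items are partitioned into groups, and exactly one item is chosen from each group. Its solutions are the paths, and also the spanning trees, of a chain of parallel arcs. The proof of the next theorem is given in the appendix.

**Theorem 4.** *For infinitely many $n$, there is a representatives selection problem with $n$ items and an integer budget $\Gamma=\Theta(\sqrt n)$ for which every pure recursion solving $CO^\Gamma$ has size $2^{\Omega(n^{1/6})}$.*

## 6. Conclusion

Budgeted uncertainty preserves polynomial solvability, but it does not preserve polynomial solvability by pure dynamic programming. For shortest paths with a fixed budget, each unit of budget costs essentially a factor $n$, as it does in recursion (5). For budgets of the order suggested by the probabilistic bounds, the size is exponential in $\sqrt n$. An exact polynomial method for these problems must therefore use a further operation, such as the subtraction in (2) or branching on the data.

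Our proofs use exactness and the invariance (6). They leave open the size of approximate pure recursions, and the case of selecting a prescribed number of items, which has far fewer invariances.

## Appendix A. Proof of Theorem 4

Let $J$ be a large integer. Set $w=CJ^2$, where $C$ is an integer constant fixed below, and let $\Gamma=Jw$. Consider a chain of $L=2\Gamma$ layers, each consisting of $1+(J+1)(6w-1)$ parallel arcs. Then $n=\Theta(J^6)$ and $\Gamma=\Theta(\sqrt n)$.

Suppose, for a contradiction, that a recursion in the normal form of Lemma 2 has size

$$S<\frac{(4/3)^J}{L+1}.\tag{A.1}$$

Call a gate $g$ *balanced* if $L/3\le|I_g|\le2L/3$. Input gates are not balanced, so there are at most $S$ balanced gates.

We first choose $T$ and the sets $Z_j$ by a random partition, an idea borrowed from lower bounds for multilinear formulas (Raz, 2009). Partition the layers uniformly at random into sets $A_1,A_1',\dots,A_J,A_J'$ of size $w$. Fix a balanced gate $g$ and let $\rho=|I_g|/L$.

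The $2J$ numbers $|I_g\cap A_j|$ and $|I_g\cap A'_j|$ are distributed as independent binomial variables $Y_j,Y_j'$ with parameters $(w,\rho)$, conditioned on their sum being $\rho L$. This value is the mode of the sum, so the conditioning event has probability at least $1/(L+1)$.

Before conditioning, $Y_j'-Y_j$ is symmetric. Each of its values has probability $O(w^{-1/2})$, uniformly for $\rho\in[1/3,2/3]$. For $C$ large enough, it is therefore at least $2J+1$ with probability at least $1/4$. After conditioning, the probability that this fails for every $j$ is at most $(L+1)(3/4)^J$.

By (A.1), some partition succeeds for all balanced gates. Fix it, and set

$$T=A_1\cup\dots\cup A_J,\qquad Z_j=(T\setminus A_j)\cup A_j',\qquad B=\Gamma,\qquad\lambda=1-1/\Gamma.$$

Every balanced gate $g$ then has an index $j$ such that

$$|Z_j\cap I_g|\ge|T\cap I_g|+2J+1.\tag{A.2}$$

Next we draw a random configuration. Independently in each layer, label the arcs uniformly at random so that one arc has label $*$ and $6w-1$ arcs have each of the labels $0,\dots,J$. The path $P$ consists of the arcs labeled $*$. The set $W_j$ consists of the arcs labeled $j$ in the layers $Z_j$.

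Every configuration activates a balanced gate. To see this, descend from the output, always moving to a kept argument with the largest set $I_g$. The first gate with $|I_g|\le2L/3$ is balanced.

Fix a balanced gate $g$ and an index $j$ satisfying (A.2). We show that $g$ is activated with probability at most $2^{-J}$.

- Suppose that $d_g\ge|T\cap I_g|+J$. Condition on everything except, in each layer of $T\setminus I_g$, the position of $*$ among the $6w$ arcs labeled $*$ or $0$. These positions are independent and uniform. By Lemma 5, all outcomes that activate $g$ select the same form $\varphi$. By Lemma 3, the support of $\hat\varphi$ prescribes the arc of $P$ in at least $J$ layers of $T\setminus I_g$. The probability of activation is at most $(6w)^{-J}$.

- Suppose that $d_g<|T\cap I_g|+J$. Condition on everything except, in each layer of $Z_j\cap I_g$, the position of $*$ among the $6w$ arcs labeled $*$ or $j$. If two outcomes activate $g$ and differ on the set of layers $D$, then Lemma 4 and (A.2) give
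  $$|D|-1\le\lambda|D|\le d_g<|Z_j\cap I_g|-J-1.$$
  Hence every outcome that activates $g$ agrees with one fixed such outcome in at least $J$ of the free layers. The probability of activation is at most
  $$\binom\Gamma J(6w)^{-J}\le(e/6)^J\le2^{-J}.$$

There are thus at least $2^J$ balanced gates, contradicting (A.1). We conclude that $S\ge(4/3)^J/(L+1)=2^{\Omega(n^{1/6})}$. □
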